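# Exact Run-Length Conditions for Constant-Temperature Simulated Annealing with Pooled Stationary Output

Claude

*Autonomous unpublished manuscript*

Alrefaei and Andradóttir (1999) proposed a constant-temperature simulated annealing algorithm that reports the state with the best pooled average of all observations. For steady-state simulation on a finite feasible set, they state that it converges almost surely whenever time averages converge, runs are independent, and the run lengths $L_k$ tend to infinity. We show that this statement is false for every choice of run lengths, and we determine how much of it can be recovered for stationary output. For each $1\le p\le\infty$, we give a condition on $\{L_k\}$ that is necessary and sufficient for almost sure convergence on all problems whose output is stationary and ergodic with a finite $p$th moment (bounded, if $p=\infty$). Doubling the run length in each iteration can fail even for bounded output. With only a first moment, some arbitrarily slowly growing run lengths can fail although they satisfy the Jamison–Orey–Pruitt condition for weighted averages. The first moment case rests on an inequality for sums of nonnegative stationary variables that extends one of Rosenblatt and Wierdl to arbitrary lengths and thresholds, with the best constant up to a universal factor.

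(*Simulated Annealing; Steady-State Simulation; Independent Replications; Strong Consistency; Ergodic Inequalities*)

## 1. Introduction

Suppose that a system has a finite set $\mathcal S$ of configurations, and that simulating configuration $x$ produces an output sequence $H_1(x),H_2(x),\ldots$. The steady-state optimization problem is

$$\min_{x\in\mathcal S}f(x),\tag{1}$$

where $f(x)$ is a real number satisfying

$$\lim_{\ell\to\infty}\frac1\ell\sum_{i=1}^{\ell}H_i(x)=f(x)\quad\text{a.s.}\tag{2}$$

We write $\mathcal S^*$ for the set of minimizers.

Simulated annealing with estimated objective values and a decreasing temperature is analyzed by Gelfand and Mitter (1989), Fox and Heine (1995), Prudius and Andradóttir (2005), and Bouttier and Gavra (2019). Alrefaei and Andradóttir (1999) hold the temperature constant. In iteration $k$ they compare the current and candidate states by fresh runs of length $L_k$. Their first algorithm reports the most visited state, after a normalization. Their second reports the state with the best pooled average, an approach developed by Andradóttir (1999), and it performs best in their experiments. Their Theorem 6 asserts that both algorithms converge almost surely if Equation (2) holds, the runs are independent, and $L_k\to\infty$.

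For independent observations, the pooled average is an ordinary sample mean. In steady-state simulation it combines the initial segments of infinitely many sample paths, and Equation (2) does not control it. Estimators built from independent replications are studied by Glynn (1987) and Whitt (1991), with emphasis on how to divide a budget between the number and the length of the runs. Nozohour Yazdi and Zhao (2026) prove consistency of pooled estimates in queueing control by martingale and regenerative arguments. We know of no earlier characterization of the run lengths for which pooling is strongly consistent.

The closest results come from two other areas. Put $B_k=L_1+\cdots+L_k$ and $N(t)=|\{k:B_k/L_k\le t\}|$. Jamison et al. (1965) prove that averages with weights $L_k$ are strongly consistent for all integrable i.i.d. sequences if and only if $N(t)=O(t)$. Chen et al. (1996) treat the condition $N(t)=O(t^p)$ under a $p$th moment with $1<p<2$. In our problem, $L_k$ determines the distribution of the $k$th term as well as its weight, and this changes the answer when $p=1$.

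In ergodic theory, Rosenblatt and Wierdl (1992) show that the partial sums $S_\ell$ of a nonnegative stationary sequence satisfy

$$\sum_kP\{S_{\ell_k}\ge k\ell_k\}\le \text{const}\cdot E[S_1]\quad\text{if }\ell_1\le\ell_2\le\cdots.\tag{3}$$

Adams and Rosenblatt (2023) study related series of deviation probabilities. Our problem requires a version of Equation (3) for other lengths and thresholds, together with a converse.

We first show that, for every sequence $L_k\to\infty$, the best-average algorithm can converge almost surely to a nonoptimal state under the hypotheses of Theorem 6 of Alrefaei and Andradóttir. Their results on the most visited state, and on independent observations, are not affected. The conclusion also remains true if all runs start at regeneration points and the cycles are integrable.

Our main result, Theorem 12, concerns runs that start in steady state, so that there is no initialization bias. For each $1\le p\le\infty$, it identifies exactly the run lengths that guarantee almost sure convergence for all stationary ergodic output with a finite $p$th moment. No monotonicity of $\{L_k\}$ is assumed. For example, run lengths $\lceil\exp(k^\beta)\rceil$ with $0<\beta<1$ give this guarantee if and only if $\beta\le1-1/p$. When the condition fails, we construct a two-state problem on which the wrong state is reported infinitely often. For $p=1$, the condition is that a certain partial order on the iterations has finite weighted width. This is strictly stronger than $N(t)=O(t)$.

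Section 2 gives the algorithm, the general counterexample, and the regenerative case. Section 3 proves the extension of Equation (3), and §4 proves the main theorem. We apply it to specific run lengths in §5 and conclude in §6.

## 2. Simulated Annealing with Pooled Estimates

The following assumptions are in force whenever we discuss the algorithm. They imply the hypotheses of Theorem 6 of Alrefaei and Andradóttir (1999).

ASSUMPTION 1. *The set $\mathcal S$ is finite, $\mathcal S^*\ne\mathcal S$, and $T>0$. The proposal matrix $R$ is irreducible, has zero diagonal, and is obtained by normalizing the rows of a symmetric nonnegative matrix.*

ASSUMPTION 2. *The schedule $\{L_k\}_{k\ge1}$ is a deterministic sequence of positive integers tending to infinity.*

ASSUMPTION 3. *Equation* (2) *holds for every $x$. The estimate $\hat f_k(x)$ is the mean of the first $L_k$ terms of a copy of $\{H_i(x)\}$. These copies are independent over all $k$ and $x$, and independent of the algorithm's other random numbers.*

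Thus $\hat f_k(x)$ is defined whether or not the algorithm uses it. The following is Algorithm 2 of Alrefaei and Andradóttir, with iterations numbered from 1.

**Best-Average Algorithm**

**Step 0:** *Choose $X_1\in\mathcal S$. Set $A_0(x)=C_0(x)=0$ for all $x$, and set $k=1$.*

**Step 1:** *Draw $Z_k$ from $R(X_k,\cdot)$.*

**Step 2:** *For $x\in\{X_k,Z_k\}$, set $A_k(x)=A_{k-1}(x)+L_k\hat f_k(x)$ and $C_k(x)=C_{k-1}(x)+L_k$. Carry the other totals forward unchanged.*

**Step 3:** *Set $X_{k+1}=Z_k$ with probability $\exp(-[\hat f_k(Z_k)-\hat f_k(X_k)]^+/T)$. Otherwise set $X_{k+1}=X_k$.*

**Step 4:** *Report a state $X_k^*$ minimizing $A_k(x)/C_k(x)$ among those with $C_k(x)>0$. Increase $k$ by one and return to Step* 1.

We say that the algorithm *converges* if, almost surely, $X_k^*\in\mathcal S^*$ for all large $k$. We use the notation

$$B_k=\sum_{i=1}^kL_i,\qquad m_k=\frac{B_k}{L_k},\qquad w_k=\frac1{m_k},\qquad w(K)=\sum_{k\in K}w_k.$$

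All our counterexamples have the following form.

DEFINITION 1. A *test problem* has $\mathcal S=\{1,2\}$ and $R(1,2)=R(2,1)=1$. State 1 has nonnegative output, and state 2 has constant output $a>f(1)$.

In a test problem both states are simulated in every iteration. Hence $C_k(1)=C_k(2)=B_k$ and, whatever the temperature,

$$A_k(1)>aB_k\quad\Longrightarrow\quad X_k^*=2\notin\mathcal S^*.\tag{4}$$

THEOREM 1. *For every schedule there is a test problem satisfying Assumptions* 1 *through* 3 *on which, almost surely, $X_k^*\notin\mathcal S^*$ for all large $k$.*

PROOF. Let $\nu$ be a positive integer with $P\{\nu\ge k\}=k^{-1/2}$. Set $H_1(1)=B_\nu$ and $H_i(1)=0$ for $i\ge2$, and let $a=1/2$. Equation (2) holds with $f(1)=0$. Each run has a sum of at least $B_k$ with probability $k^{-1/2}$, so

$$P\{A_k(1)<B_k\}\le(1-k^{-1/2})^k\le e^{-\sqrt k}.$$

The Borel–Cantelli lemma and Equation (4) finish the proof. □

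REMARK 1. Infinite means are not needed to contradict the published statement. Take the schedule $L_k=50+\lfloor10\ln(10+k)\rfloor$ from the experiments of Alrefaei and Andradóttir. Let $H_i(1)=e^{i/20}I\{\nu\ge i\}$, where now $P\{\nu\ge i\}=e^{-i/20}$, and let $a=1/2$. Then $f(1)=0$. However, $\hat f_k(1)$ has mean 1 and is bounded by $O(\sqrt k)$, so its variance is $O(\sqrt k)$. Since $w_k=O(1/k)$, Kolmogorov's criterion gives $A_k(1)/B_k\to1$ a.s., and the algorithm again settles on state 2.

The next lemma is the only fact about the search that our positive results use.

LEMMA 2. *There are $c>0$ and $k_0$ such that, for every $x$ and every finitely supported sequence $\{\lambda_k\}_{k\ge k_0}$ in $[0,1]$,*

$$E\exp\Big(-\sum_k\lambda_kI\{X_k=x\}\Big)\le\exp\Big(-c\sum_k\lambda_k\Big).$$

*In particular, every state is visited infinitely often, almost surely.*

PROOF. We begin as in Propositions 2 and 3 of Alrefaei and Andradóttir (1999). The process $\{X_k\}$ is a Markov chain, and $\hat f_k(x)\to f(x)$ in probability. Its transition matrices therefore converge to the matrix with off-diagonal entries $R(x,z)\exp(-[f(z)-f(x)]^+/T)$. This matrix is irreducible. It is aperiodic because some optimal state has a nonoptimal neighbor.

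Hence there are $d\ge1$, $\rho>0$, and $k_0>d$ such that

$$P\{X_k=x\mid X_1,\ldots,X_{k-d}\}\ge\rho\quad\text{for all }x\text{ and all }k\ge k_0.$$

Keep only the indices in a residue class modulo $d$ that carries at least a fraction $1/d$ of $\sum\lambda_k$. By successive conditioning, each retained index contributes a factor of at most $1-\rho(1-e^{-\lambda_k})\le e^{-\rho\lambda_k/2}$. This proves the bound with $c=\rho/(2d)$. For the last assertion, take $\lambda_k=1$ on $[n,n']$ and let $n'\to\infty$. □

The following result uses only standard regenerative ideas. It covers the queueing experiments of Alrefaei and Andradóttir.

THEOREM 3. *Suppose that, for each $x$, the output is a concatenation of i.i.d. cycles starting at time* 1*. Suppose also that the length of a cycle and the sum of $|H_i(x)|$ over a cycle have finite means. Then the algorithm converges for every schedule.*

PROOF. Give each state an independent stack of i.i.d. cycles. A run reads unused cycles until it has enough observations, and discards the rest of its last cycle. The number of cycles read is a stopping time, so this construction has the correct law.

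Fix $x$. Let $\tau_n$ be the length of cycle $n$, and let $\sigma_n$ and $\alpha_n$ be the sums of $H_i(x)-f(x)$ and $|H_i(x)-f(x)|$ over that cycle. Equation (2) gives $E[\sigma_1]=0$.

Suppose that $\nu_k$ runs at $x$ have used $n_k$ cycles by iteration $k$. By Lemma 2, $\nu_k\to\infty$, and so $\nu_k/C_k(x)\to0$ by Assumption 2. Moreover,

$$\nu_k\le n_k\le C_k(x)\le\sum_{n\le n_k}\tau_n .$$

At most $\nu_k$ cycles have been cut short. Thus, for every $t>0$,

$$|A_k(x)-f(x)C_k(x)|\le\Big|\sum_{n\le n_k}\sigma_n\Big|+t\nu_k+\sum_{n\le n_k}(\alpha_n-t)^+.$$

Divide by $C_k(x)$ and apply the strong law. The upper limit is at most $E[(\alpha_1-t)^+]$, which tends to zero as $t\to\infty$. So $A_k(x)/C_k(x)\to f(x)$ a.s. for each of the finitely many states. □

## 3. A Sharp Inequality for Stationary Sequences

In this section, $\{\ell_k\}$ is any sequence of positive integers and $\{b_k\}$ is any sequence of positive numbers. For a nonnegative stationary sequence $\{\xi_i\}$, write $S_\ell=\xi_1+\cdots+\xi_\ell$.

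DEFINITION 2. Define a strict partial order on the indices by

$$k\prec k'\quad\Longleftrightarrow\quad b_{k'}\ge2b_k\ \text{ and }\ \frac{b_{k'}}{\ell_{k'}}\ge2\,\frac{b_k}{\ell_k}.$$

An *antichain* is a set containing no two comparable indices. The *weighted width* is

$$\kappa=\sup\Big\{\sum_{k\in K}\frac{\ell_k}{b_k}:K\text{ is a finite antichain}\Big\}.$$

We obtain an upper bound from chains and a lower bound from antichains.

LEMMA 4. *If $K$ is a finite chain for $\prec$, then*

$$\sum_{k\in K}\frac{b_k}{\ell_k}P\{S_{\ell_k}\ge b_k\}\le4E[\xi_1].$$

PROOF. Relabel the chain as $1\prec2\prec\cdots\prec s$, and let $n$ be a common multiple of $\ell_1,\ldots,\ell_s$. For each $r$, partition $\{1,\ldots,n\}$ into intervals of length $\ell_r$, called $r$-intervals. Place mass $\xi_i$ at site $i$. Call an $r$-interval *heavy* if its initial mass is at least $b_r$.

For $r=1,\ldots,s$ in turn, remove mass $b_r/4$ from each heavy $r$-interval. We check that this is possible. An $r$-interval meets no other $r$-interval, and it meets at most $\ell_r/\ell_i+2$ of the $i$-intervals. The mass removed from it in earlier steps is therefore at most

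$$\frac14\sum_{i<r}\Big(\ell_r\frac{b_i}{\ell_i}+2b_i\Big)\le\frac34\,b_r\sum_{i<r}2^{i-r}<\frac34\,b_r.$$

So a heavy $r$-interval still holds at least $b_r/4$ when its turn comes.

If $\nu_r$ is the number of heavy $r$-intervals, we have shown that $\sum_r\nu_rb_r\le4S_n$. By stationarity, $E[\nu_r]=(n/\ell_r)P\{S_{\ell_r}\ge b_r\}$. Take expectations and divide by $n$. □

A *word* is a finite sequence $\mathbf u$ of nonnegative numbers, and $|\mathbf u|$ is its length. A *window* is a set of consecutive positions in a word.

LEMMA 5. *Let $K$ be a nonempty finite antichain. There is a word $\mathbf u$, with sum $M>0$ and length $|\mathbf u|\le9M\max_{k\in K}\ell_k/b_k$, such that for each $k\in K$ at least $M\ell_k/(64b_k)$ windows of length $\ell_k$ have sum at least $b_k$.*

PROOF. For $t>0$, let

$$\varphi(t)=\max_{k\in K}b_k\min\{1,t/\ell_k\}.$$

Then $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing. For $k\in K$,

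$$b_k\le\varphi(\ell_k)<2b_k,\tag{5}$$

because an index $k'$ violating the upper bound would satisfy $k\prec k'$.

For $j\ge0$, let $\psi_j$ be the least number of the form $2^i$, $i\in\mathbb Z$, that is at least $4\varphi(2^j)$. Then $\psi_{j+1}\in\{\psi_j,2\psi_j\}$. Let $\mathbf v_0$ be the one-letter word $(\psi_0)$. Form $\mathbf v_{j+1}$ by appending to $\mathbf v_j$ a second copy of $\mathbf v_j$ if $\psi_{j+1}=2\psi_j$, and $2^j$ zeros otherwise. By induction, $\mathbf v_j$ has length $2^j$ and sum $\psi_j$, and it contains $\psi_j/\psi_i$ disjoint copies of $\mathbf v_i$ for each $i\le j$.

For $k\in K$, define $j=j(k)\ge0$ by $2^{j+1}-1\le\ell_k<2^{j+2}-1$. Then $\ell_k/4<2^j\le\ell_k$, so $\varphi(\ell_k)/4\le\varphi(2^j)\le\varphi(\ell_k)$. Equation (5) gives

$$b_k\le\psi_{j(k)}<16b_k.$$

Let $j^*=\max_{k\in K}j(k)$. Let $\mathbf u$ be $\mathbf v_{j^*}$ with $2^{j^*+2}$ zeros added at each end, so that $M=\psi_{j^*}$. If $j(k)=j^*$, then $|\mathbf u|=9\cdot2^{j^*}\le9\ell_k\le9M\ell_k/b_k$.

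Now fix any $k\in K$ and let $j=j(k)$. A copy of $\mathbf v_j$ starting at position $s$ lies in each of the windows of length $\ell_k$ starting at $s,s-1,\ldots,s-2^j+1$. Disjoint copies give different windows. Hence at least $2^jM/\psi_j\ge M\ell_k/(64b_k)$ windows have sum at least $b_k$. □

We turn words into processes by a tower construction, the usual device for producing slow convergence in the ergodic theorem (see Krengel 1978).

LEMMA 6. *Let $\mathbf u_1,\mathbf u_2,\ldots$ be a finite or infinite list of nonempty words, and let $q_n>0$ satisfy $\sum_nq_n|\mathbf u_n|<1$. There is a stationary ergodic sequence $\{\xi_i\}$, given by a function of an irreducible, aperiodic, positive recurrent Markov chain, with the following properties.*

(a) *Its values are zero or letters of the words, and $E[\xi_1^p]=\sum_nq_n\sum_i\mathbf u_n(i)^p$ for $1\le p<\infty$.*

(b) *If $\mathbf u_n$ has $\nu$ windows of length $\ell$ with sum at least $b$, then $P\{S_\ell\ge b\}\ge\nu q_n$.*

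PROOF. Add the word $\mathbf u_0=(0)$, with $q_0=1-\sum_{n\ge1}q_n|\mathbf u_n|$. The chain has states $(n,i)$ for $1\le i\le|\mathbf u_n|$, and the output in state $(n,i)$ is $\mathbf u_n(i)$. The chain moves through a word from left to right. From the last position of any word, it jumps to $(n,1)$ with probability $q_n/\sum_{n'\ge0}q_{n'}$.

This chain is irreducible and has a loop at $(0,1)$. The probabilities $\pi(n,i)=q_n$ are invariant. Starting the chain from $\pi$ gives (a) and (b). □

THEOREM 7. *Let $\Gamma\le\infty$ be the least constant such that*

$$\sum_kP\{S_{\ell_k}\ge b_k\}\le\Gamma\,E[\xi_1]$$

*for every nonnegative stationary sequence with $0<E[\xi_1]<\infty$. Then*

$$\kappa/64\le\Gamma\le4\kappa.$$

PROOF. For the upper bound, assume that $\kappa<\infty$ and fix positive integers $n$ and $Q$. Replace each index $k\le n$ by $\lfloor Q\ell_k/b_k\rfloor$ mutually incomparable copies, ordering copies of different indices by $\prec$. Every antichain of copies has at most $Q\kappa$ elements.

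By the theorem of Dilworth (1950), a finite partially ordered set can be partitioned into as many chains as there are elements in its largest antichain. Adding the bounds of Lemma 4 over these chains gives

$$\sum_{k\le n}\Big\lfloor\frac{Q\ell_k}{b_k}\Big\rfloor\frac{b_k}{\ell_k}P\{S_{\ell_k}\ge b_k\}\le4Q\kappa E[\xi_1].$$

Divide by $Q$, let $Q\to\infty$, and then let $n\to\infty$.

For the lower bound, take a nonempty finite antichain $K$. Apply Lemma 6 to the single word from Lemma 5, with any $q_1<1/|\mathbf u|$. Then $E[\xi_1]=q_1M$, and $P\{S_{\ell_k}\ge b_k\}\ge q_1M\ell_k/(64b_k)$ for each $k\in K$. Sum over $K$ and take the supremum. □

REMARK 2. If $\{\ell_k\}$ is nondecreasing and $b_k=k\ell_k$, then $k\prec k'$ whenever $k'\ge2k$. Hence $\kappa\le1$, and Theorem 7 recovers Equation (3).

## 4. Discrete Optimization with Stationary Output

From now on, $\prec$ and $\kappa$ refer to $\ell_k=L_k$ and $b_k=B_k$. Thus $k\prec k'$ means that $B_{k'}\ge2B_k$ and $m_{k'}\ge2m_k$, and $\kappa$ is the supremum of $w(K)$ over finite antichains. Recall that $N(t)=|\{k:m_k\le t\}|$.

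As in the strong law criteria of Prokhorov (1959), we group terms dyadically. For $j\ge0$, define *epoch* $j$ to be

$$J_j=\{k:2^j\le B_k<2^{j+1}\}.$$

The run lengths in this epoch total less than $2^{j+1}$, so $w(J_j)<2$. For $\epsilon>0$, let

$$r_j(\epsilon)=\min\{|K|:K\subset J_j,\ w(K)\ge\epsilon\},$$

with $\min\emptyset=\infty$. Maxima over empty epochs are taken to be zero.

DEFINITION 3. A schedule is

1. *$1$-admissible* if $\kappa<\infty$;
2. *$p$-admissible*, for $1<p<\infty$, if $\sup_{t\ge1}N(t)/t^p<\infty$;
3. *$\infty$-admissible* if for each $\epsilon>0$ there is $\theta\in(0,1)$ with $\sum_j\theta^{r_j(\epsilon)}<\infty$, where $\theta^\infty=0$.

LEMMA 8. (a) *If a schedule is $p$-admissible with $p<\infty$, then $\sum_kw_k^q<\infty$ for every $q>p$, and the schedule is $p'$-admissible for every $p'\in(p,\infty]$. Also, $N(t)\le4\kappa t$.*

(b) *An $\infty$-admissible schedule has $w_k\to0$. If $w_k\to0$, then $\liminf_jw(J_j)\ge1/2$.*

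PROOF. (a) The set $\{k:2^i\le m_k<2^{i+1}\}$ is an antichain, so it has at most $2^{i+1}\kappa$ elements. Summing gives $N(t)\le4\kappa t$. Hence $p$-admissibility implies $N(t)=O(t^p)$ for every finite $p$, including $p=1$. This gives $p'$-admissibility for finite $p'>p$, and also

$$\sum_kw_k^q\le\sum_{i\ge0}2^{-iq}N(2^{i+1})<\infty.$$

Since $r_j(\epsilon)\ge\epsilon/\max_{k\in J_j}w_k$, we get $\sum_jr_j(\epsilon)^{-q}<\infty$. This implies $\infty$-admissibility.

(b) If $k\in J_j$ and $w_k\ge\epsilon$, then $r_j(\epsilon)=1$. For an $\infty$-admissible schedule this happens in only finitely many epochs. For the second statement, let $k$ be the last index with $B_k<2^{j+1}$. Then $B_k\ge(1-w_{k+1})2^{j+1}$, and so

$$w(J_j)\ge(B_k-2^j)/2^{j+1}\ge1/2-w_{k+1}.\qquad\square$$

For $0<\epsilon\le1/2$, obtain $J_j(\epsilon)$ from $J_j$ by deleting $r_j(\epsilon)-1$ indices of largest weight $w_k$. If $r_j(\epsilon)=\infty$, delete all of them. Then

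$$w(J_j\setminus J_j(\epsilon))<\epsilon,\qquad r_j(\epsilon)w_k\le1\quad\text{for }k\in J_j(\epsilon).\tag{6}$$

The first bound follows from the minimality of $r_j(\epsilon)$. The second is trivial if $r_j(\epsilon)=1$, and otherwise follows from $(r_j(\epsilon)-1)w_k<\epsilon$.

We now show that each state receives a positive share of the simulation effort.

PROPOSITION 9. *If the schedule is $\infty$-admissible, then $\liminf_kC_k(x)/B_k>0$ a.s. for every $x$.*

PROOF. Write $r_j=r_j(1/6)$ and $J_j'=J_j(1/6)$, and choose $\theta$ with $\sum_j\theta^{r_j}<\infty$. By Lemma 8(b) and Equation (6), $r_j<\infty$ and $w(J_j')\ge1/6$ for large $j$. With $c$ from Lemma 2, call epoch $j$ *poor* if

$$\sum_{k\in J_j'}w_kI\{X_k=x\}\le c/12.$$

Choose an integer $D$ with $e^{-cD/12}\le\theta$. For large $j$, apply Lemma 2 with $\lambda_k=r_iw_k$ for $k\in J_i'$ and $j-D\le i<j$. Markov's inequality shows that these $D$ epochs are all poor with probability at most

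$$\exp\Big(\Big(\frac c{12}-\frac c6\Big)\sum_{i=j-D}^{j-1}r_i\Big)\le\theta^{\min_ir_i}\le\sum_{i=j-D}^{j-1}\theta^{r_i}.$$

This is summable in $j$. Almost surely, therefore, for all large $j$ one of the preceding $D$ epochs is not poor. For $k\in J_j$ we then have $C_k(x)\ge2^{j-D}c/12\ge2^{-D}cB_k/24$. □

PROPOSITION 10. *Let $1\le p\le\infty$, and let the schedule be $p$-admissible. Suppose that $\{H_i(x)\}$ is stationary and ergodic with $\|H_1(x)\|_p<\infty$. Then the errors $\eta_k=|\hat f_k(x)-f(x)|$ satisfy*

$$\frac1{B_k}\sum_{i\le k}L_i\eta_i\to0\quad\text{a.s.}$$

PROOF. Let $G_j=\sum_{k\in J_j}w_k\eta_k$. For $k\in J_j$, the displayed quantity is at most $\sum_{i\le j}2^{i+1-j}G_i$. It therefore suffices to prove that $G_j\to0$ a.s. The $\eta_k$ are independent, and $E[\eta_k]\to0$ by the mean ergodic theorem.

*The case $p=\infty$.* Let $M$ bound all the $\eta_k$. Fix $\epsilon\in(0,1/2]$, write $r_j=r_j(\epsilon)$, and choose $\theta$ as in Definition 3. By Equation (6),

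$$G_j\le M\epsilon+2\epsilon+MF_j,\qquad\text{where }F_j=\sum_{k\in J_j(\epsilon)}w_kI\{\eta_k>\epsilon\}.$$

If $r_j=\infty$, then $F_j=0$. Otherwise, let $v_j=\max_{k\in J_j}P\{\eta_k>\epsilon\}$. For $s>0$ and $\lambda\in[0,1]$, convexity gives $e^{s\lambda}-1\le\lambda e^s$. Using this with $\lambda=r_jw_k$, we obtain

$$P\{F_j\ge\epsilon\}\le e^{-s\epsilon r_j}E[e^{sr_jF_j}]\le\exp\big(r_j(2v_je^s-s\epsilon)\big).$$

Fix $s$ with $e^{1-s\epsilon}\le\theta$. Since $v_j\to0$, the bound is at most $\theta^{r_j}$ for large $j$. Hence $\limsup_jG_j\le(2M+2)\epsilon$ a.s., and $\epsilon$ is arbitrary.

*The case $p<\infty$.* We first show that there is a constant $c_1$ with

$$\sum_kP\{w_k\eta_k\ge\delta\}\le c_1\delta^{-p}\quad\text{for all }\delta>0.\tag{7}$$

Let $\xi_i=|H_i(x)-f(x)|$. The $k$th term is at most $P\{S_{L_k}\ge\delta B_k\}$. For $p=1$, Equation (7) follows from Theorem 7 applied to $\{\xi_i/\delta\}$. For $p>1$, the dominated ergodic theorem states that $\xi^*=\sup_\ell S_\ell/\ell$ has a finite $p$th moment (Krengel 1985, §1.6). The sum is then at most $E[N(\xi^*/\delta)]\le c_1\delta^{-p}$.

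Put $V_k=\min\{w_k\eta_k,1\}$ and $G_j'=\sum_{k\in J_j}V_k$. By Equation (7) with $\delta=1$, almost surely $G_j'=G_j$ for all large $j$. Integrating Equation (7) against $q\delta^{q-1}$ over $(0,1)$ gives

$$\sum_kE[V_k^q]<\infty\quad\text{for every }q>p.\tag{8}$$

Also, $E[G_j']\le2\max_{k\in J_j}E[\eta_k]\to0$. It remains to show that $G_j'-E[G_j']\to0$ a.s.

If $p<2$, Equation (8) gives $\sum_j\operatorname{Var}(G_j')<\infty$, which is enough. If $p\ge2$, take $q=4p$. The inequality of Rosenthal (1970) for independent summands gives

$$E|G_j'-E[G_j']|^q\le c_q\Big[\Big(\sum_{k\in J_j}E[V_k^2]\Big)^{q/2}+\sum_{k\in J_j}E[V_k^q]\Big],$$

where $c_q$ depends only on $q$. By Jensen's inequality, $\sum_{k\in J_j}E[V_k^2]\le2E[\xi_1^2]\max_{k\in J_j}w_k$. Lemma 8(a) and Equation (8) show that the right side is summable in $j$, which completes the proof. □

The next proposition supplies the matching counterexamples.

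PROPOSITION 11. *Let $1\le p\le\infty$, and suppose that the schedule is not $p$-admissible. Then there is a test problem with $\|H_1(1)\|_p<\infty$ on which, almost surely, $X_k^*\notin\mathcal S^*$ infinitely often. The output of state* 1 *is a function of a stationary, irreducible, aperiodic, positive recurrent Markov chain. If $p=\infty$, it takes only the values* 0 *and* 1.

PROOF. We take $H_i(1)=\xi_i$ from Lemma 6, with words indexed by $n\ge1$. For $p<\infty$, we shall arrange that

$$E[\xi_1]\le\tfrac12,\qquad E[\xi_1^p]<\infty,\qquad\sum_kP\{S_{L_k}\ge B_k\}=\infty.\tag{9}$$

Since the runs are independent, the second Borel–Cantelli lemma then gives $A_k(1)\ge B_k$ infinitely often. Equation (4) applies with $a=3/4$.

*The case $p=1$.* Choose finite antichains $K_n$ with $w(K_n)\ge4^n$. Lemma 5 provides words $\mathbf u_n$ with sums $M_n$, and $|\mathbf u_n|\le9M_n$ because $w_k\le1$. Set $q_n=2^{-n}/(18M_n)$. Then $\sum_nq_n|\mathbf u_n|\le1/2$ and $E[\xi_1]=1/18$. Furthermore,

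$$\sum_{k\in K_n}P\{S_{L_k}\ge B_k\}\ge\frac{q_nM_nw(K_n)}{64}\ge\frac{2^n}{1152}.$$

Letting $n\to\infty$ proves Equation (9).

*The case $1<p<\infty$.* Choose $t_n\ge1$ and finite sets $K_n\subset\{k:m_k\le t_n\}$ with $|K_n|\ge4^nt_n^p$. Let $d_n=\max_{k\in K_n}L_k$. Let $\mathbf u_n$ consist of $2d_n$ copies of the letter $t_n$, and set $q_n=2^{-n}/(4d_nt_n^p)$. Then $\sum_nq_n|\mathbf u_n|\le1/2$ and $E[\xi_1]\le E[\xi_1^p]=1/2$.

For $k\in K_n$, the word $\mathbf u_n$ has at least $d_n$ windows of length $L_k$, and each has sum $t_nL_k\ge B_k$. Hence

$$\sum_{k\in K_n}P\{S_{L_k}\ge B_k\}\ge|K_n|d_nq_n\ge2^{n-2},$$

which again proves Equation (9).

*The case $p=\infty$.* There is $\epsilon>0$ such that $r_j=r_j(\epsilon)$ satisfies $\sum_j\theta^{r_j}=\infty$ for every $\theta\in(0,1)$. Necessarily $\epsilon<2$. Put $\theta_n=\epsilon2^{-n}/16$. Choose pairwise disjoint finite sets $\mathcal J_n$ of epochs, all with finite $r_j$, such that

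$$\sum_{j\in\mathcal J_n}\theta_n^{r_j}\ge1.$$

Let $d_n$ be the largest run length in the epochs of $\mathcal J_n$. Let $\mathbf u_n$ consist of $2d_n$ ones, and set $q_n=\theta_n/d_n$. Then $f(1)=\sum_nq_n|\mathbf u_n|=\epsilon/8<1$. Take $a=\epsilon/4$.

For $j\in\mathcal J_n$, fix $K_j\subset J_j$ with $|K_j|=r_j$ and $w(K_j)\ge\epsilon$. By Lemma 6(b), each run at state 1 indexed by $K_j$ consists entirely of ones with probability at least $\theta_n$. So all of them do with probability at least $\theta_n^{r_j}$. These events are independent over $j$, and their probabilities have an infinite sum. Almost surely, infinitely many of them occur.

When the event for epoch $j$ occurs, the last index $k$ of that epoch satisfies $A_k(1)\ge2^jw(K_j)>\epsilon B_k/2$. Equation (4) now applies. □

Combining the three propositions gives our main result.

THEOREM 12. *Let $1\le p\le\infty$ and $T>0$, and let $\{L_k\}$ satisfy Assumption* 2*. The following statements are equivalent.*

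(a) *The best-average algorithm converges on every problem that satisfies Assumptions* 1 *and* 3 *and has stationary ergodic output with $\|H_1(x)\|_p<\infty$ for all $x$.*

(b) *The schedule is $p$-admissible.*

PROOF. Proposition 11 shows that (a) implies (b). Assume (b). By Lemma 8(a), both Propositions 9 and 10 apply. For each $x$, almost surely,

$$\Big|\frac{A_k(x)}{C_k(x)}-f(x)\Big|\le\frac{B_k}{C_k(x)}\cdot\frac1{B_k}\sum_{i\le k}L_i|\hat f_i(x)-f(x)|\to0.$$

Since $\mathcal S$ is finite, (a) follows. □

REMARK 3. The proofs of Propositions 10 and 11 also settle the estimation problem for a single system. The pooled mean of independent runs of lengths $L_1,L_2,\ldots$ is strongly consistent for all stationary ergodic output with $\|H_1\|_p<\infty$ if and only if the schedule is $p$-admissible.

REMARK 4. If the chains of Proposition 11 are started from any fixed state, Theorem 3 applies and the algorithm converges. Starting each run exactly in steady state can therefore destroy almost sure convergence. Convergence in probability survives in these examples, because $E[\eta_k]\to0$. It does not survive in Theorem 1.

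## 5. Application to Particular Schedules

We now evaluate the conditions of Definition 3 for several families of run lengths.

COROLLARY 13. (a) *Every nondecreasing schedule with $L_{2k}=O(L_k)$ is $p$-admissible for all $1\le p\le\infty$.*

(b) *For $0<\beta<1$, the schedule $L_k=\lceil\exp(k^\beta)\rceil$ is $p$-admissible if and only if $\beta\le1-1/p$.*

(c) *For $\beta>0$, the schedule $L_k=\lceil\exp(k/\ln^\beta(k+2))\rceil$ is $\infty$-admissible if and only if $\beta\ge1$. For $\gamma>1$, the schedule $L_k=\lceil\gamma^k\rceil$ is not $p$-admissible for any $p$.*

(d) *Let $g(k)\ge1$ and $g(k)\to\infty$. There is a nondecreasing schedule with $L_k\le g(k)$ and $N(t)=O(t)$ that is not $1$-admissible.*

PROOF. (a) Suppose that $L_{2k}\le ML_k$ for all $k$. Then $(k/2)L_{\lceil k/2\rceil}\le B_k\le kL_k$, so $k/(2M)\le m_k\le k$. If $k'\ge4Mk$, then $m_{k'}\ge2m_k$. Since $L_{k'}\ge L_k$, also $B_{k'}\ge2B_k$. An antichain with least element $k$ therefore lies in $[k,4Mk)$ and has weight at most $8M^2$. Lemma 8(a) gives the result for $p>1$.

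(b) and (c). For the two subgeometric families, put $\mu_k=k^{1-\beta}/\beta$ and $\mu_k=\ln^\beta(k+2)$, respectively. In both cases, $1-L_{k-1}/L_k\sim1/\mu_k$ and $\mu_k-\mu_{k-1}\to0$. Hence $\mu_kL_k-\mu_{k-1}L_{k-1}\sim L_k$, and summation gives $m_k\sim\mu_k$.

In (b), it follows that $N(t)$ has exact order $t^{1/(1-\beta)}$. This settles $1<p<\infty$, and Lemma 8(a) settles $p=1$ and $p=\infty$.

In (c), we have $\ln B_k\sim k/\ln^\beta k$, so $\ln k\sim\ln j$ uniformly over $k\in J_j$. By Lemma 8(b), $r_j(\epsilon)\sim\epsilon\ln^\beta j$ for each $\epsilon<1/2$. Thus $\sum_j\theta^{r_j(\epsilon)}$ is finite for some $\theta\in(0,1)$ exactly when $\beta\ge1$. Larger values of $\epsilon$ only increase $r_j(\epsilon)$. For a geometric schedule, $w_k\to1-1/\gamma>0$, and Lemma 8 applies.

(d) Let $L_1=1$, and continue in stages $s=0,1,\ldots$. Stage $s$ has $2^{i_s}$ iterations with run length $2^{s-i_s}$, where $i_0=0$ and $i_{s+1}-i_s=\pm1$. This stage raises $B_k$ from $2^s$ to $2^{s+1}$. Its indices satisfy

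$$2^{i_s}<m_k\le2^{i_s+1},\tag{10}$$

so their total weight is at least $1/2$.

Let $\{i_s\}$ alternate between climbs and descents, beginning with a climb, and let the $n$th descent have $n$ steps. The run length is constant during a climb and is multiplied by 4 at each downward step. The schedule is therefore nondecreasing and tends to infinity.

Make the $n$th climb so long that two conditions hold. First, the $n$th descent stays above all values visited in earlier descents. Second, $g(k)\ge4^{n(n+1)/2}$ for all $k$ after this climb. The second condition gives $L_k\le g(k)$. The first ensures that $i_s$ takes each value at most three times, so Equation (10) gives $N(t)\le1+6t$.

If $k<k'$ belong to the same descent, then $m_{k'}<2m_k$ by Equation (10). The iterations of the $n$th descent thus form an antichain of weight at least $n/2$, and $\kappa=\infty$. □

Part (a) covers the usual logarithmic and polynomial schedules. Part (d) shows that, under a first moment alone, neither slow growth nor the condition of Jamison et al. (1965) is enough, even when both hold.

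## 6. Conclusion

Convergence of time averages does not guarantee convergence of the best-average algorithm for any choice of run lengths. If runs start at regeneration points and cycles are integrable, all run lengths tending to infinity work. For stationary ergodic output, we have found the exact condition in each moment class. Geometrically growing runs violate it even for bounded output, while nondecreasing run lengths with $L_{2k}=O(L_k)$ satisfy it whenever the mean exists.

These conditions are worst-case over a moment class, and a particular model may tolerate other schedules. We have not determined how they relax under a given mixing rate, or what happens when run lengths are chosen from the observed data.
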